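# A Fourth-Root Regret Law for Demand Learning with Pre-specified Price Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller knows that demand follows one of finitely many models and can revise its price only on fixed dates. When the models are ordered with gap $c$ and demand noise has scale $\bar v$, identifying the true model can take about $n_*=\bar v^2/c^2$ customers. Chen, Nadarajah, Pakiman, and Jasin (2020) bound regret by charging a full loss to every customer who arrives before identification. We show that most of this loss is avoidable. Under the same assumptions and information, we construct a policy that meets their bound and also has regret $O(KB+KB^{3/4}n_*^{1/4}+\bar p\bar v^2/c)$. Here $K$ is the range of expected revenue per customer, $\bar p$ is the highest price, and $B$ is the peak traffic before identification. The bound contains no logarithm and does not grow with the horizon or with the numbers of prices and models. For flat traffic we prove a matching lower bound. We also find the optimal rates when the models are separated but unordered, where a cube root replaces the fourth root, and when they are not separated at all.

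**Key words:** dynamic pricing, demand learning, limited price changes, ambiguity sets, minimax regret

## 1. Introduction

A retailer that reprices once a week applies each pricing error to a week of customers. If its demand curve is known only to lie in a finite list, it must decide how many such weeks to risk while it learns.

Chen et al. (2020) formulate this problem and propose adaptively robust learning (ARL). ARL posts the price with the best worst-case revenue over the models that still fit the data. Their main guarantee, Theorem 3, is proportional to the number of customers who arrive before the true model is identified. With $B$ customers per period and Gaussian noise, this number is of order $B+n_*\Lambda$, where $\Lambda$ grows logarithmically with the horizon.

Pricing well is much easier than identifying the model. A model that promises far more revenue than the truth is refuted quickly when its price is posted, and a model that promises slightly more costs little to follow. The expensive part is the number of refutations, since each may use up a whole period. Our policy lets models bid for the right to set the price and limits how many may bid. Over $\tau=n_*/B$ periods of ambiguity, it loses the revenue of about $\tau^{1/4}$ periods, plus an unavoidable term caused by noise.

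### 1.1. Contributions

Write $\sigma=\bar p\bar v$, let $M$ be the total traffic, and let $m$ be the number of models.

1. **A stronger regret theorem.** Our budgeted bidding (BB) policy satisfies Theorem 3 of Chen et al. (2020), with the same constant, for every arrival pattern. It also satisfies the fourth-root bound in the abstract (Theorem 1). With the other parameters fixed, the dependence on the gap improves from $c^{-2}\Lambda$ to $c^{-1}$. The policy is explicit, deterministic, and needs no forecast of the arrival pattern.

2. **Weaker assumptions.** The same mechanism handles unordered models and models with no separation (Theorem 2).

3. **Optimality.** All three bounds are tight up to universal constants for flat traffic (Theorem 3), as summarized below. ARL itself does not attain the bound of Theorem 1 (Proposition 3).

| Candidate demand models | Order of the minimax regret |
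|---|---|
| Ordered with gap $c$ | $KB(1+\tau^{1/4})+\sigma\sqrt{n_*}$ |
| Gap $c$, in any order | $KB(1+\tau^{1/3})+\sigma\sqrt{n_*}$ |
| Arbitrary | $\min\{KM,\ mKB+\sigma\sqrt{mM}\}$ |

The first two lower bounds require $M\ge n_*$ and $K\ge3\bar pc$.

### 1.2. Novelty and Related Literature

The closest work is Chen et al. (2020) and its revision, Pakiman et al. (2025). The revision considers stationary demand, allows models to coincide at some prices, and recovers constant regret when prices can change freely. Its guarantee is still expressed through the data needed to identify the model. Horizon-independent regret with unrestricted price changes appears in Harrison et al. (2012) and Cheung et al. (2017, Proposition 1). Bubeck et al. (2013) and Lattimore and Munos (2014) obtain related results for bandits, including inverse-gap terms like our $\sigma\sqrt{n_*}$. To our knowledge, the fourth-root and cube-root laws are new.

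With one customer per period, our problem is a latent bandit. For sub-Gaussian rewards and per-round losses at most one, Hong et al. (2020, Theorem 1) prove the regret bound $3m+2\sigma\sqrt{6mM\log M}$. Their policy tracks each model's shortfall against its own predictions. Theorem 2(b) removes the logarithm and allows unknown batch sizes. Logarithm-free rates for ordinary bandits are due to Audibert and Bubeck (2009). In the batched bandits of Perchet et al. (2016) and Gao et al. (2019), the learner chooses the batch sizes.

Several of our tools have precedents. Oesterheld et al. (2023) run an auction in which hypotheses bid for control, pay what they promise, and collect the realized reward. We add a wealth-dependent margin that yields sharp finite-time bounds under noise. This margin is a mixture of exponentials in the spirit of Robbins (1970). Our rule for splitting groups of models resembles streaming quantile summaries (Shrivastava et al. 2004). The fourth-root lower bound adapts the block construction used for apple tasting (Helmbold et al. 2000; see also Chase and Mehalel 2024).

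## 2. Problem Formulation

We use the model of Chen et al. (2020). In period $t\in\{1,\dots,T\}$, the seller posts a price $p_t$ from a finite set of positive prices whose largest element is $\bar p$. Then $N_t\ge1$ customers arrive. The sequence $(N_t)$ is fixed, but $N_t$ is revealed only at the end of period $t$. Put $S_t=\sum_{j\le t}N_j$ and $M=S_T$.

Each model $\theta$ in a set $\Theta$ of size $m$ specifies a known mean demand $\mu_t(p;\theta)$, which may vary with $t$. Given the past, the customers of period $t$ have independent demands with mean $\mu_t(p_t;\theta^0)$, where $\theta^0\in\Theta$ is unknown. Let $D_t$ be their total demand, and let $\varepsilon_t=D_t-N_t\mu_t(p_t;\theta^0)$.

**Assumption 1.** There are $v>0$ and $b\ge0$ such that each customer's centered demand $Z$ satisfies $\mathbb E e^{\lambda Z}\le e^{\lambda^2v^2/2}$ for $|\lambda|<1/b$, conditionally on the past.

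Let $r_t(p;\theta)=p\mu_t(p;\theta)$ and $V_t(\theta)=\max_pr_t(p;\theta)$, and fix a maximizer $p_t^*(\theta)$. The regret of a policy is
$$\mathrm{Reg}=\sum_{t=1}^TN_t\,\mathbb E\big[V_t(\theta^0)-r_t(p_t;\theta^0)\big].$$
Let $K>0$ be an upper bound on all differences $r_t(p;\theta)-r_t(p';\theta')$. Let $K_1\le K$ be the largest such difference with $\theta=\theta'=\theta^0$.

**Assumption 2 (ordered case).** There is $c>0$ such that, for each $\theta\ne\theta^0$, the difference $\mu_t(p;\theta^0)-\mu_t(p;\theta)$ is either at least $c$ for all $(t,p)$ or at most $-c$ for all $(t,p)$.

**Assumption 2′ (unordered case).** There is $c>0$ such that $|\mu_t(p;\theta^0)-\mu_t(p;\theta)|\ge c$ for all $\theta\ne\theta^0$ and all $(t,p)$.

Assumption 2 is the one made by Chen et al. (2020), and Assumption 2′ is the relaxation in their Remark 1. As in that paper, the seller knows $\Theta,c,v,b,M$, and $T$.

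The seller can discard every model that would violate the assumption in force if it were true. This never discards $\theta^0$. We therefore take the models to be pairwise $c$-separated at every $(t,p)$. In the ordered case, they are then totally ordered by mean demand.

Define
$$\bar v=\max\{v,b\},\qquad \sigma=\bar p\bar v,\qquad n_*=\frac{\bar v^2}{c^2},\qquad \Psi=\min\Big\{\frac{c^2}{8v^2},\frac c{4b}\Big\},\qquad \Lambda=\log(2MT\Psi).$$

**Assumption 3.** $\Lambda\ge1$.

The *identification period* $\tilde t$ is the first $t\in\{2,\dots,T\}$ with $S_{t-1}\ge\Lambda/\Psi$, or $T+1$ if there is none. Under Assumptions 1, 2, and 3, Theorem 3 of Chen et al. (2020) states that ARL satisfies
$$\mathrm{Reg}\le2K_1S_{\tilde t-1}.\tag{1}$$

Throughout, $C$ denotes a universal constant that may change from line to line. All proofs are in the Electronic Companion.

## 3. Budgeted Bidding Framework

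Section 3.1 describes the bidding procedure, and §3.2 selects the bidders. Section 3.3 assembles the policy and bounds its regret. Until §3.3, we suppose that a number $B$ is given with
$$B\ge\max\{1,\sigma^2/K^2\}\quad\text{and}\quad N_t\le B\text{ in all periods considered.}\tag{2}$$

### 3.1. Bidding among Demand Models

Put $s=\sigma\sqrt B$, so that $\sigma\le s\le KB$. Define the *margin*
$$f(x)=4\sigma^2\int_0^{1/s}e^{-\lambda x}\,d\lambda,\qquad x\in\mathbb R.$$
This function is positive and decreasing, and $f(x)\le4\sigma^2/x$ for $x>0$.

The procedure runs over an interval $I$ of periods. Each model has an account $x_t(\theta)$ that starts at an *endowment* $x^0(\theta)>0$. In period $t$, a set $A_t$ of bidders is given. A bidder is *solvent* if $f(x_t(\theta))\le K$.

1. Each solvent bidder bids $V_t(\theta)-2f(x_t(\theta))$.
2. A highest bidder $\theta$ wins, and the seller posts $p_t=p_t^*(\theta)$.
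3. The winner's account becomes
$$x_{t+1}(\theta)=x_t(\theta)+p_tD_t-N_t\big[V_t(\theta)-f(x_t(\theta))\big].\tag{3}$$

Other accounts do not change. If there is no solvent bidder, the seller posts any price.

Call $\theta$ *sound* if $r_t(p_t^*(\theta);\theta^0)\ge V_t(\theta)$ for all $t$. The true model is sound. In the ordered case, so is every model below it.

**Proposition 1 (Regret of Bidding).** *Suppose that each $A_t$ contains a sound model $\hat\theta_t$. Suppose also that the endowments, the sets $A_t$, and the models $\hat\theta_t$ are determined by the history before $I$ and the arrival counts. Put $A=\bigcup_{t\in I}A_t$. Conditionally on that history, the regret over $I$ is at most*
$$\sum_{\theta\in A\setminus\{\theta^0\}}\big(x^0(\theta)+4KB\big)+\sum_{t\in I}N_t\Big[V_t(\theta^0)-V_t(\hat\theta_t)+\frac{12\sigma^2}{x^0(\hat\theta_t)}\Big].$$

Each wrong bidder thus costs its endowment plus a few periods of revenue. We next control both costs.

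### 3.2. Ambiguity Sets and the Choice of Bidders

For $L=1,2,4,\dots$, put $n=LB$. The corresponding *epoch* consists of the periods with $n\le S_{t-1}<2n$, so it has at most $2n$ customers. Put $u=\sqrt{n/n_*}$.

At the start of an epoch, let $S\ge n$ be the number of past customers, and define
$$\chi(\theta)=\sum_{\text{past }t}\big(N_t\mu_t(p_t;\theta)-D_t\big).$$
This is the statistic used by ARL. In the ordered case, we give $\theta$ the *score* $z(\theta)=|\chi(\theta)|/(\bar v\sqrt S)$. In the unordered case, errors of opposite sign can cancel in $\chi$, and we use the score constructed in the proof of the next lemma.

**Lemma 1 (Scores).** *In either case, the scores are nonnegative and computable from past data. With $z_0=z(\theta^0)$, they satisfy $\mathbb Ee^{z_0}\le C$ and, on every sample path,*
$$|\{\theta:z(\theta)\le\rho\}|\le1+400\rho/u\qquad\text{for all }\rho\ge0.\tag{4}$$

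Define the epoch's parameters as follows, and put $k=L/h\ge1$.

| Case | $h$ | $w$ | $\alpha$ |
|---|---|---|---|
| Ordered | $\min\{\sqrt L,1/u\}$ | $Lu^2$ | $1/4$ |
| Unordered | $\min\{L,1/u\}$ | $Lu$ | $1/3$ |

Here $h$ is the target number of wrong bidders, and $h=1/u$ exactly when $w\ge1$. The ambiguity set is
$$\mathcal U=\{\theta:z(\theta)<\log k\}.$$

In the unordered case, $A_t=\mathcal U$ throughout the epoch.

In the ordered case, one model bids for a group of its neighbors:

- **Initial groups.** Two models of $\mathcal U$ share a group if their values of $\chi$ have the same sign and they have the same *level* $\lfloor ke^{-z(\theta)}\rfloor$. Zero counts as positive. Since $\chi$ increases along the order, each group consists of consecutive models.
- **Bidders.** The set $A_t$ consists of the lowest model of each current group.
- **Splitting.** Each group has a counter that starts at zero. After period $t$, it increases by $N_t[V_t(\text{highest member})-V_t(\text{lowest member})]$. Once it reaches $KBk$, the group is replaced by its lower and upper halves, whose sizes differ by at most one. Both new counters start at zero.

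**Lemma 2 (Few Bidders Suffice).** *If $\theta^0\in\mathcal U$, each $A_t$ contains a sound model $\hat\theta_t$ with $z(\hat\theta_t)\le z_0+\log2$. Let $G=\sum_tN_t[V_t(\theta^0)-V_t(\hat\theta_t)]$, summed over the epoch, and let $G=0$ if $\theta^0\notin\mathcal U$. Then*
$$L\,\mathbb P(\theta^0\notin\mathcal U)+\mathbb E|A\setminus\{\theta^0\}|+\frac{\mathbb EG}{KB}\le Ch\,(1+|\log w|).$$

### 3.3. Budgeted Bidding Policy

The policy BB$(B)$ posts any price while $S_{t-1}<B$. In each epoch, it starts the bidding procedure afresh, with the bidders of §3.2 and the endowments
$$x^0(\theta)=\kappa\,\sigma\sqrt n\,e^{-z(\theta)},\qquad\kappa=\max\{\sqrt u,u^2\}.\tag{5}$$
It uses neither $M$ nor $T$. Put $Q(B)=KB\big[1+(n_*/B)^\alpha\big]$.

**Proposition 2.** *Under (2), Assumption 1, and Assumption 2 or 2′, the regret of BB$(B)$ over any number of periods is at most $C\,[Q(B)+\sigma\sqrt{n_*}]$.*

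To remove the knowledge of $B$, let $B_0$ be the smallest $B\ge\max\{1,\sigma^2/K^2\}$ with $Q(B)\ge\sigma\sqrt{n_*}$. The *BB policy* begins by running BB$(B_0)$. Whenever a period's traffic $N_t$ exceeds the current value of $B$, it raises $B$ to the smallest number of the form $2^iB_0$, with $i$ an integer, that is at least $N_t$. It then restarts BB$(B)$ with no data.

In the ordered case, the policy stops bidding at $\tilde t$. From then on, it posts the optimal price of a model that minimizes $|\chi(\theta)|$, computed from all past data. If only one candidate model is present, the policy follows that model throughout.

**Theorem 1 (Regret of the BB Policy).** *Under Assumptions 1, 2, and 3, let $\bar N=\max_{t<\tilde t}N_t$. For every arrival pattern, the BB policy satisfies*
$$\mathrm{Reg}\le\min\Big\{2K_1S_{\tilde t-1},\ \ C\Big(K\bar N+K\bar N^{3/4}n_*^{1/4}+\frac{\bar p\bar v^2}{c}\Big)\Big\}.$$

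The first entry is (1). The second is much smaller when identification takes many periods and the revenue gap $\bar pc$ is small relative to the stakes. For example, fix $K,K_1,\bar p$, and $v$, take $b=0$, and let $N_t=\lceil\sqrt{n_*}\rceil$ in a long season. Then (1) is of order $n_*\Lambda$, while the new bound is of order $n_*^{5/8}$.

**Theorem 2 (Weaker Assumptions).** *Suppose Assumption 1 holds, and let $N_{\max}=\max_tN_t$.*

*(a) Under Assumption 2′, the BB policy satisfies*
$$\mathrm{Reg}\le C\big(KN_{\max}+KN_{\max}^{2/3}n_*^{1/3}+\sigma\sqrt{n_*}\big).$$

*(b) With no separation assumption, a bidding policy that knows $M$ but not the arrival pattern satisfies*
$$\mathrm{Reg}\le C\min\big\{KM,\ mKN_{\max}+\sigma\sqrt{mM}\big\}.$$

## 4. Optimality of the BB Policy

We first compare BB with all policies and then with ARL. In this section, $N_t=B$ for all $t$, and each customer's demand is Gaussian with variance $v^2$. Thus $b=0$ and $M=BT$. Recall that $\tau=n_*/B$.

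### 4.1. Lower Bounds

**Theorem 3 (Matching Lower Bounds).** *Fix positive integers $B,T$ and positive numbers $K,\bar p,v$. In each case below, there is a price set and a family of models with these parameters such that every policy incurs the stated regret under some model of the family. The policy may be randomized and may know the arrival pattern.*

*(a) If $K\ge3\bar pc$ and $M\ge n_*$, there is a family satisfying Assumption 2 with*
$$\mathrm{Reg}\ge C^{-1}\big[KB(1+\tau^{1/4})+\sigma\sqrt{n_*}\big].$$

*(b) Under the same conditions, there is a stationary family satisfying Assumption 2′ with*
$$\mathrm{Reg}\ge C^{-1}\big[KB(1+\tau^{1/3})+\sigma\sqrt{n_*}\big].$$

*(c) For each $m\ge2$, there is a stationary family of $m$ models with*
$$\mathrm{Reg}\ge C^{-1}\min\{KM,\ mKB+\sigma\sqrt{mM}\}.$$

The conditions in (a) and (b) exclude little. Two separated models already force $K\ge\bar pc$. When $M<n_*$, the bound (1) equals the trivial value $2K_1M$.

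### 4.2. Comparison with ARL

ARL starts with the ambiguity set $\Theta$. When $b=0$, its set in period $t\ge2$ includes every $\theta$ with
$$|\chi(\theta)|/S_{t-1}\le v\sqrt{2\Lambda/S_{t-1}}.\tag{6}$$
It posts a price that maximizes the smallest revenue over this set.

**Proposition 3.** *If $K\ge3\bar pc$, there is a stationary two-model instance satisfying Assumption 2 on which ARL has regret at least $Kn_*\Lambda/96$ for all sufficiently large $T$.*

Hence (1) has the right order for ARL, and the improvement in Theorem 1 requires a different policy.

## 5. Conclusion

When prices change only on fixed dates, a seller need not pay for every period of ambiguity. Beyond a noise term of order $\bar p\bar v^2/c$, it loses about $1+\tau^{1/4}$ periods of revenue with ordered models and $1+\tau^{1/3}$ with unordered ones. No policy does better in the worst case.

These results have limits. The upper bounds hold for every arrival pattern, but we prove tightness only for flat traffic. The fourth-root lower bound uses time-varying demand, which Chen et al. (2020) allow; we do not determine the rate for stationary ordered models. Theorem 2(b) is a worst-case bound, so a gap-dependent bound can be smaller on a fixed instance. Finally, BB does not maximize worst-case revenue in each period, and we have not optimized its constants.

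## References

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. *Conference on Learning Theory*.

Chase Z, Mehalel I (2024) Deterministic apple tasting. arXiv:2410.10404.

Chen B, Nadarajah S, Pakiman P, Jasin S (2020) Self-adapting robustness in demand learning. arXiv:2011.10690, November 2020 version.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6):1722–1731.

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. arXiv:1904.01763.

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3):570–586.

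Helmbold DP, Littlestone N, Long PM (2000) Apple tasting. *Information and Computation* 161(2):85–139.

Hong J, Kveton B, Zaheer M, Chow Y, Ahmed A, Boutilier C (2020) Latent bandits revisited. arXiv:2006.08714.

Lattimore T, Munos R (2014) Bounded regret for finite-armed structured bandits. *Advances in Neural Information Processing Systems*.

Oesterheld C, Demski A, Conitzer V (2023) A theory of bounded inductive rationality. *TARK 2023*, EPTCS 379:421–440.

Pakiman P, Chen B, Nadarajah S, Jasin S (2025) Adaptive risk mitigation in demand learning. Revised version of arXiv:2011.10690.

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44(2):660–681.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5):1397–1409.

Shrivastava N, Buragohain C, Agrawal D, Suri S (2004) Medians and beyond: New aggregation techniques for sensor networks. *ACM SenSys*.

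---

# Electronic Companion

We begin with two auxiliary lemmas and then prove the results in the order stated. Write $y_+=\max\{y,0\}$ and $\zeta_t=p_t\varepsilon_t$.

Assumption 1 gives $\mathbb E[e^{\lambda\varepsilon_t}\mid\text{past}]\le e^{\lambda^2v^2N_t/2}$ for $|\lambda|\le1/b$, with the endpoints covered by Fatou's lemma. Consequently, given the past, $\zeta=\zeta_t$ satisfies the following with $N=N_t$:
$$\mathbb E\zeta=0,\qquad\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2N/2}\quad\text{for }|\lambda|\le1/\sigma.\tag{EC.1}$$

**Lemma EC.1.** *Fix an interval of periods with $S$ customers, and let the weights $\omega_t\in[-1,1]$ be determined before $D_t$ is seen. Let $Z_t$ be the partial sums of $\omega_t\varepsilon_t/(\bar v\sqrt S)$ over the interval. Then*
$$\mathbb Ee^{|Z_t|}\le2e^{1/2},\qquad\mathbb P\big(\max_t|Z_t|\ge y\big)\le2e^{1/2-y},\qquad\mathbb P\Big(\Big|\sum_t\varepsilon_t\Big|\ge\frac{cS}2\Big)\le2e^{-\Psi S}.$$

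*Proof.* Let $S'_t\le S$ count the customers of the interval up to period $t$. Both processes $\exp(\pm Z_t-S'_t/(2S))$ are nonnegative supermartingales starting at one. Taking expectations gives the first claim, and Ville's maximal inequality gives the second. The third is Chernoff's bound with $\lambda=\min\{c/(2v^2),1/b\}$. ∎

**Lemma EC.2.** *Let $B\ge\max\{1,\sigma^2/K^2\}$, and let $\zeta$ satisfy (EC.1) with $0<N\le B$.*

*(a) For every real $x$, $\ \mathbb Ef(x+Nf(x)+\zeta)\le f(x)$.*

*(b) If $f(x)\le K$, then $\mathbb E(-\zeta-x-3KB)_+\le Nf(x)$.*

*Proof.* (a) Put $y(\lambda)=\lambda^2\sigma^2N/2-\lambda Nf(x)$. By Tonelli's theorem and (EC.1), it suffices to show that
$$\int_0^{1/s}e^{-\lambda x}\big(e^{y(\lambda)}-1\big)\,d\lambda\le0.$$
If $f(x)\ge\sigma^2/(2s)$, then $y\le0$ on the range of integration, and we are done.

Otherwise $x>2s$, because $f(2s)=2\sigma^2(1-e^{-2})/s>\sigma^2/(2s)$. Therefore
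$$f(x)=4\sigma^2(1-e^{-x/s})/x\ge3\sigma^2/x.$$
Both $\lambda^2\sigma^2N/2$ and $\lambda Nf(x)$ now lie in $[0,1/2]$. So $|y|\le1/2$, and
$$e^y-1\le y+|y|/2\le\tfrac34\lambda^2\sigma^2N-\tfrac12\lambda Nf(x).$$
Integration by parts gives $\int_0^{1/s}\lambda^2e^{-\lambda x}d\lambda\le(2/x)\int_0^{1/s}\lambda e^{-\lambda x}d\lambda$. The integral in question is thus at most
$$\frac N2\Big(\frac{3\sigma^2}x-f(x)\Big)\int_0^{1/s}\lambda e^{-\lambda x}\,d\lambda\le0.$$

(b) For $x<0$, we have $f(x)\ge4\sigma^2\int_0^{1/s}\lambda|x|\,d\lambda=2|x|/B$. Hence $f(x)\le K$ implies $x\ge-KB/2$. Since $s\le KB$, the number $\ell=(x+3KB)/s$ is at least $2+x_+/s$.

For $\ell\ge2$ and any real $y$,
$$(y-\ell)_+\le e^{-\ell}(e^y-1-y).$$
Indeed, the right side is nonnegative. For $y\ge\ell$, we have $y-\ell\le e^{y-\ell-1}$ and $1+y\le e^y/2$. Taking $y=-\zeta/s$, and noting that $\sigma^2N/s^2\le1$, we get
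$$\mathbb E(-\zeta-x-3KB)_+\le se^{-\ell}\big(e^{\sigma^2N/(2s^2)}-1\big)\le\frac{N\sigma^2}se^{-x_+/s}\le Nf(x).\qquad∎$$

**Proof of Proposition 1.** All expectations are conditional on the history before $I$. Abbreviate $r_t=r_t(p_t;\theta^0)$.

*Step 1: sound models keep small margins.* When a sound $\theta$ wins, (3) gives $x_{t+1}\ge x_t+N_tf(x_t)+\zeta_t$. In other periods, its account is unchanged. Since $f$ is decreasing, Lemma EC.2(a) shows that $f(x_t(\theta))$ is a supermartingale. The model $\hat\theta_t$ is fixed by the conditioning, so
$$\mathbb Ef(x_t(\hat\theta_t))\le4\sigma^2/x^0(\hat\theta_t).\tag{EC.2}$$

*Step 2: the loss in one period.* Put $\hat f_t=f(x_t(\hat\theta_t))$ and $\gamma_t=V_t(\theta^0)-V_t(\hat\theta_t)$. Soundness gives $\gamma_t\ge0$. Let $\beta_t$ be the winning bid. We claim that
$$V_t(\theta^0)-r_t\le\gamma_t+3\hat f_t+(\beta_t-r_t)\,\mathbf 1\{\text{some }\theta\ne\theta^0\text{ wins}\}.\tag{EC.3}$$
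There are four cases.

- If nobody wins, $\hat\theta_t$ is insolvent, and the left side is at most $K<\hat f_t$.
- If $\theta^0$ wins, the left side is zero.
- If another model wins and $\hat\theta_t$ is solvent, then $\beta_t\ge V_t(\hat\theta_t)-2\hat f_t$.
- If another model wins and $\hat\theta_t$ is insolvent, the winner's solvency gives $\beta_t\ge V_t(\theta^0)-3K\ge V_t(\theta^0)-3\hat f_t$.

Each case yields (EC.3).

*Step 3: the cost of one bidder.* Fix $\theta$. Let $W$ be the set of periods it wins, and let $x^{\rm end}$ be its final account. By (3),
$$\sum_{t\in W}N_t(\beta_t-r_t)=x^0(\theta)-x^{\rm end}+\sum_{t\in W}\zeta_t-\sum_{t\in W}N_tf(x_t).$$
Every win satisfies $x_{t+1}\ge x_t-KB+\zeta_t$. Applying this to the last win gives
$$-x^{\rm end}\le4KB+\sum_{t\in W}(-\zeta_t-x_t-3KB)_+,$$
which also holds if $W$ is empty.

The event $\{t\in W\}$ is determined before $D_t$ is seen, and it implies solvency. Hence $\mathbb E\sum_W\zeta_t=0$. By Lemma EC.2(b), the sum of positive parts has expectation at most $\mathbb E\sum_WN_tf(x_t)$. Therefore
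$$\mathbb E\sum_{t\in W}N_t(\beta_t-r_t)\le x^0(\theta)+4KB.$$
Multiply (EC.3) by $N_t$, sum over $I$, and apply this bound together with (EC.2). ∎

**Proof of Lemma 1.** *Ordered case.* We have $\chi(\theta^0)=-\sum_t\varepsilon_t$, so Lemma EC.1 bounds $\mathbb Ee^{z_0}$. The numbers $\chi(\theta)/(\bar v\sqrt S)$ are spaced at least $c\sqrt S/\bar v\ge u$ apart. At most $1+2\rho/u$ of them lie in $[-\rho,\rho]$.

*Unordered case: construction.* For each integer $\rho\ge1$, put $H=2\rho\bar v\sqrt S$ and process the past periods in order. Start with all models alive and $X(\theta)=0$. Suppose $a_t$ models are alive before period $t$, and put $q_t=\lfloor a_t/2\rfloor$.

1. Sort the living models by $\mu_t(p_t;\theta)$. Give sign $-1$ to the lowest $q_t$, sign $+1$ to the highest $q_t$, and sign $0$ to the remaining one, if any.
2. Add to $X(\theta)$ its sign times the residual $e_t(\theta)=N_t\mu_t(p_t;\theta)-D_t$.
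3. Delete $\theta$ if $|X(\theta)|>H$ or $|e_t(\theta)|>2H$.

Let $\mathcal A^\rho$ be the set of final survivors. Define $z(\theta)$ as the least integer $\rho\ge1$ such that $\theta\in\mathcal A^{\rho'}$ for all integers $\rho'\ge\rho$. This is a finite computation, because nothing is deleted once $H\ge\max_\theta\sum_t|e_t(\theta)|$.

*The true model's score.* We have $e_t(\theta^0)=-\varepsilon_t$, and the signs are determined before $D_t$ is used. Deleting $\theta^0$ requires a signed or an unsigned partial sum of the $\varepsilon_t$ to exceed $H$ in absolute value. By Lemma EC.1, $\mathbb P(\theta^0\notin\mathcal A^\rho)\le4e^{1/2-2\rho}$. A union bound gives $\mathbb P(z_0>\rho)\le Ce^{-2\rho}$, and so $\mathbb Ee^{z_0}\le C$.

*The number of survivors.* Suppose $|\mathcal A^\rho|\ge2$. Let $Y_t$ be the sum of $4H-X(\theta)$ over the models alive before period $t$. Each summand lies in $[3H,5H]$.

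Pair the models of ranks $i$ and $a_t-q_t+i$ for $i=1,\dots,q_t$. If both members of a pair survive the period, $D_t$ cancels, and their contribution to $Y$ falls by at least $N_tcq_t$. Otherwise, it falls by at least $6H-5H=H$. The contribution of an unpaired model does not increase.

The residuals of the $a_{t+1}\ge2$ survivors lie in $[-2H,2H]$ and are at least $N_tc$ apart. Thus $N_tca_{t+1}\le8H$. Since also $q_t\ge a_t/3\ge a_{t+1}/3$, each pair's contribution falls by at least $N_tca_{t+1}/8$. It follows that
$$Y_t-Y_{t+1}\ge\frac{N_tc\,a_ta_{t+1}}{24}\ge\frac{N_tc\,Y_tY_{t+1}}{600H^2}.$$
Divide by $Y_tY_{t+1}$ and sum over $t$. The final value of $Y$ is then at most $600H^2/(cS)$, so
$$|\mathcal A^\rho|\le200H/(cS)\le400\rho/u.$$
For real $\rho\ge1$, we have $\{z\le\rho\}\subseteq\mathcal A^{\lfloor\rho\rfloor}$. For $\rho<1$, the set $\{z\le\rho\}$ is empty. This proves (4). ∎

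We record two consequences. Applying (4) at level $\rho+z_0$ gives
$$|\{\theta\ne\theta^0:z(\theta)\le\rho\}|\le400(\rho+z_0)/u.\tag{EC.4}$$
So the $d$-th smallest score among the wrong models is at least $du/400-z_0$. Since $\kappa^2=\max\{u,u^4\}$,
$$\sum_{\theta\ne\theta^0}e^{-z(\theta)}\le\frac{e^{z_0}}{e^{u/400}-1}\le\frac{Ce^{z_0}}{\kappa^2}.\tag{EC.5}$$

**Proof of Lemma 2.** Markov's inequality gives $L\,\mathbb P(\theta^0\notin\mathcal U)\le CL/k=Ch$.

*Unordered case.* Take $\hat\theta_t=\theta^0$, so that $G=0$. If $w\le1$, then $k=1$ and $\mathcal U$ is empty. If $w>1$, then $k=w$ and $h=1/u$, and (EC.4) with $\rho=\log w$ gives the claim.

*Ordered case: the number of bidders.* The groups are disjoint intervals in the order, and $V_t$ is increasing. So the counters together grow by at most $KN_t$ in period $t$, and by at most $2KBL$ in the epoch. There are therefore at most $2L/k=2h$ splits. Each adds one bidder.

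It remains to count the initial bidders. Levels lie between $1$ and $k$. If $w\le1$, there are at most $2k=2h$ initial groups. If $w>1$, at most $2h$ groups have level below $h$. Members of the other groups satisfy $e^{-z}\ge h/k=1/w$. By (EC.4), these groups contain at most $400h(\log w+z_0)$ wrong models. In both cases,
$$\mathbb E|A\setminus\{\theta^0\}|\le Ch(1+|\log w|).$$

*Ordered case: the loss $G$.* Suppose $\theta^0\in\mathcal U$, and let $\hat\theta_t$ be the lowest member of its current group. This model is sound.

Let $i$ be the level of $\theta^0$. Scores in its initial group differ by at most $\log(1+1/i)$. This is at most $\log2$, as required, and also at most $2/(i+1)\le2e^{z_0}/k$. Scores within a group are at least $u$ apart. So the initial group has size
$$g\le1+\frac{2e^{z_0}}{ku}.$$

At most $\lceil\log_2g\rceil\le3\log g$ groups with more than one member ever contain $\theta^0$. The contribution of each to $G$ is bounded by its final counter, which is at most $KBk+KB\le2KBk$. By Jensen's inequality,
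$$\mathbb EG\le6KBk\log\big(1+C/(ku)\big).$$
If $w\le1$, then $k=h$ and $ku=\sqrt w$, so this is at most $CKBh(1+|\log w|)$. If $w>1$, it is at most $CKB/u=CKBh$. ∎

**Proof of Proposition 2.** The periods with $S_{t-1}<B$ cost at most $2KB$.

Consider one epoch, possibly truncated. If $\theta^0\notin\mathcal U$, its regret is at most $2KBL$. Otherwise, Proposition 1 applies, because within the epoch the groups evolve only through the arrival counts and the known functions $V_t$.

By (5) and (EC.5), the wrong models' endowments total at most $C\sigma\sqrt n\,e^{z_0}/\kappa$. Since $z(\hat\theta_t)\le z_0+\log2$, we also have
$$\sum_t\frac{12\sigma^2N_t}{x^0(\hat\theta_t)}\le\frac{48\sigma\sqrt n\,e^{z_0}}\kappa.$$
Now $\sqrt n/\kappa=\sqrt{n_*}\min\{\sqrt u,1/u\}$. By Lemmas 1 and 2, the epoch's expected regret is at most
$$C\sigma\sqrt{n_*}\min\{\sqrt u,1/u\}+CKBh\,(1+|\log w|).\tag{EC.6}$$

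From one epoch to the next, $u$ is multiplied by $\sqrt2$. So the first terms of (EC.6) sum to at most $C\sigma\sqrt{n_*}$.

For the second terms, put $\tau=n_*/B$, so that $u^2=L/\tau$. Substitution gives
$$h=\tau^{1/4}\min\{w^{1/4},w^{-1/4}\}\ \text{ (ordered)},\qquad h=\tau^{1/3}\min\{w^{2/3},w^{-1/3}\}\ \text{ (unordered)}.$$
In both cases, $h\le\tau^\alpha\min\{w,1/w\}^{1/4}$, and $w$ at least doubles from one epoch to the next. Along any such sequence, the sum of $\min\{w,1/w\}^{1/4}(1+|\log w|)$ is bounded by a universal constant. The second terms therefore sum to at most $CKB\tau^\alpha$. ∎

**Proof of Theorem 1.** We may assume that there are at least two models, so that $K\ge\bar pc=\sigma/\sqrt{n_*}$.

*Periods before $\tilde t$.* Since $\alpha<1/2$, the lower bound on $K$ gives
$$Q(\sigma^2/K^2)=\sigma^2/K+K^{2\alpha-1}\sigma^{2-2\alpha}n_*^\alpha\le2\sigma\sqrt{n_*}.$$
As $Q$ is continuous and increasing, $Q(B_0)\le Q(1)+2\sigma\sqrt{n_*}$.

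The restart times depend only on the arrival pattern. Consider a run with parameter $B\ge B_0$. By Proposition 2, its periods with $N_t\le B$ cost at most $CQ(B)$. A final period with $N_t>B$ costs at most $KN_t\le Q(B')$, where $B'$ is the next parameter.

The parameters at least double at each restart and never exceed $\max\{B_0,2\bar N\}$. Also, $2^{2/3}Q(B)\le Q(2B)\le2Q(B)$. Summing a geometric series bounds the regret before $\tilde t$ by
$$C\big[Q(\bar N)+\sigma\sqrt{n_*}\big].\tag{EC.7}$$
This regret is also at most $K_1S_{\tilde t-1}$.

*Periods from $\tilde t$ on.* Suppose $\tilde t\le t\le T$. For every wrong $\theta$, we have $|\chi(\theta)-\chi(\theta^0)|\ge cS_{t-1}$. So a wrong model is selected only if $|\chi(\theta^0)|\ge cS_{t-1}/2$. By Lemma EC.1, this has probability at most $2e^{-\Lambda}=1/(MT\Psi)$.

These periods thus cost at most $K_1/(T\Psi)$ in total. By Assumption 3, $1/\Psi\le S_{\tilde t-1}\le T\bar N$. Their cost is therefore at most $K_1\bar N$, which is at most both $K_1S_{\tilde t-1}$ and $Q(\bar N)$.

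Adding the two parts proves both bounds, since $\sigma\sqrt{n_*}=\bar p\bar v^2/c$. ∎

**Proof of Theorem 2.** (a) The derivation of (EC.7) applies to the whole season, with $\alpha=1/3$ and with $N_{\max}$ in place of $\bar N$.

(b) Every policy has regret at most $KM$, so we may assume that $\sigma\sqrt{mM}<KM$. Then $B_0=\max\{1,\sigma\sqrt{M/m}/K\}$ is at least $\sigma^2/K^2$.

Run the bidding procedure with $A_t=\Theta$ and all endowments equal to $\sigma\sqrt{M/m}$. Start from $B_0$, and raise $B$ and restart as in §3.3. Apply Proposition 1 with $\hat\theta_t=\theta^0$. Excluding a final period with $N_t>B$, a run with parameter $B\ge B_0$ costs at most
$$13\sigma\sqrt{mM}+4mKB\le17mKB.$$
The same geometric summation bounds the total by $CmK\max\{B_0,N_{\max}\}$, which proves the claim. ∎

**Proof of Theorem 3.** We use distinct prices in $[\bar p/2,\bar p]$, one of which is $\bar p$. We specify revenues $r$ up to a common constant $R_0$ and set $\mu=(R_0+r)/p$. For large $R_0$, mean demand is positive and decreasing in price. A revenue gap of $\delta=\bar pc=\sigma/\sqrt{n_*}$ gives a demand gap of at least $c$.

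Each customer's revenue is Gaussian with standard deviation at least $\sigma/2$. If two environments have mean revenues within $\Delta$ of each other, each customer contributes at most $2\Delta^2/\sigma^2$ to their relative entropy. By the chain rule and Pinsker's inequality, the laws of the history up to $n$ customers satisfy
$$\mathrm{TV}\le\Delta\sqrt n/\sigma.\tag{EC.8}$$
It suffices to give one family for each term of a bound and then choose the family with the largest term.

*Step 1: the terms $\sigma\sqrt{n_*}$ and $KB$.* Take two prices and two stationary models with revenue vectors $(\delta,0)$ and $(2\delta,3\delta)$. They are ordered, their range is at most $K$, and their optimal prices differ. The wrong price loses $\delta$ per customer.

In every period with $S_{t-1}\le n_*/36$, (EC.8) gives $\mathrm{TV}\le1/2$. The loss per customer, averaged over the two models, is then at least $\delta/4$. These periods contain at least $n_*/36$ customers. So one model has regret at least $\delta n_*/144=\sigma\sqrt{n_*}/144$.

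Replacing $\delta$ by $K/3\ge\delta$ gives a family whose average regret in the first period is $KB/6$.

*Step 2: a reduction.* Let $q=\lfloor(\tau/64)^\alpha\rfloor$, with $\alpha=1/4$ for (a) and $\alpha=1/3$ for (b). If $q\le1$, then $\tau^\alpha\le C$, and Step 1 suffices. Otherwise, $q^2\le\tau\le T$ and $\tau^\alpha\le Cq$.

If $q\delta>K/2$, then $KBq<2\delta Bq^2\le2\sigma\sqrt{n_*}$, and Step 1 again suffices. So assume that $q\ge2$ and $q\delta\le K/2$. We must prove $\mathrm{Reg}\ge KBq/C$.

*Step 3: part (a).* Use a safe price, a risky price, and models $i=1,\dots,q$. Divide the first $q^2$ periods into blocks of $q$ periods, labeled $j=q,q-1,\dots,1$ in time order. In block $j$, set
$$r(\text{safe};i)=i\delta+\frac K4,\qquad r(\text{risky};i)=i\delta+\frac K2\mathbf 1\{i\ge j\}.$$
After these blocks, both prices earn $i\delta$. The models are ordered with revenue gap at least $\delta$, and their range is at most $K$. Within the blocks, the wrong price loses $K/4$ per customer.

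Let $\mathbb P_i$ be the law under model $i$. Let $\mathbb P_i'$ be the law when the indicator term is deleted, and let $\mathbb P_0$ be the law when $i\delta$ is deleted as well. On the first $q^2$ periods, (EC.8) gives
$$\mathrm{TV}(\mathbb P_i',\mathbb P_0)\le q^2/\sqrt\tau\le1/8.$$

Let $E_j$ be the event that the risky price is posted in block $j$. The histories under $\mathbb P_i$ and $\mathbb P_i'$ can be coupled to agree until that price is first posted in a block with label at most $i$. Hence $\mathbb P_i(E_j)=\mathbb P'_i(E_j)$ for $j\ge i$. There are two cases.

- If $\mathbb P_0(E_i)\le1/2$ for some $i$, then under model $i$ the safe price is used throughout block $i$ with probability at least $3/8$. The regret is at least $3qKB/32$.
- Otherwise, $\mathbb P_1(E_j)\ge3/8$ for every $j\ge2$. Each such event costs at least $KB/4$ under model 1. The regret is at least $3(q-1)KB/32$.

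*Step 4: part (b).* Use $q$ prices and $q$ stationary models with
$$r(p^j;i)=i\delta+\frac K2\mathbf 1\{i=j\}.$$
Since $q\delta\le K/2$, the models' revenues are pairwise at least $\delta$ apart, and their range is at most $K$. Define $\mathbb P_i$, $\mathbb P'_i$, and $\mathbb P_0$ as in Step 3.

On the first $\ell=\lfloor q/2\rfloor$ periods, $\mathrm{TV}(\mathbb P_i',\mathbb P_0)\le q^{3/2}/\sqrt\tau\le1/8$. Some price $p^i$ is posted in these periods with $\mathbb P_0$-probability at most $1/2$. The laws $\mathbb P_i$ and $\mathbb P_i'$ agree until $p^i$ is first posted. So under model $i$, that price is missed in all $\ell$ periods with probability at least $3/8$. The regret is at least $3\ell KB/16$.

*Step 5: part (c).* Apply Step 4 with $\delta=0$, $q=m$, and $\ell=\min\{\lfloor m/2\rfloor,T\}$. This gives regret at least $\min\{mKB,KM\}/C$.

The remaining term follows from the standard argument of Auer et al. (2002). Take $r(p^j;i)=\eta\mathbf 1\{i=j\}$, where $\eta=\min\{K,\sigma\sqrt{m/M}/4\}$. Let $\mathbb P_0$ be the law when $r\equiv0$. Under $\mathbb P_0$, some price $p^i$ is offered to at most $M/m\le M/2$ customers in expectation. Hence
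$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{2\eta^2M}{m\sigma^2}\le\frac18,$$
and $\mathrm{TV}\le1/4$. Under model $i$, price $p^i$ is therefore offered to at most $3M/4$ customers in expectation. The regret is at least $\eta M/4\ge\min\{KM,\sigma\sqrt{mM}\}/16$. ∎

**Proof of Proposition 3.** Use the conventions of the preceding proof. At a safe and a risky price, let the low model have revenues $(K/2,0)$ and the high model have revenues $(K/2+\delta,K)$. Let the high model be true.

While the low model is in its ambiguity set, ARL posts the safe price and loses $K/2-\delta\ge K/6$ per customer. If only the safe price has been offered to the first $S$ customers, then
$$|\chi(\text{low})|/S\le2c+\Big|\sum_t\varepsilon_t\Big|\Big/S.$$

For $S\le n_*\Lambda/8$, the threshold in (6) is at least $4c$. Excluding the low model then requires $|\sum_t\varepsilon_t|/S$ to exceed half of that threshold. By the Gaussian tail bound, this has probability at most $2e^{-\Lambda/4}$.

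There are at most $n_*\Lambda/8$ periods $t\ge2$ with $S_{t-1}\le n_*\Lambda/8$. For large $T$, the union of these events has probability at most $1/2$, and $M\ge n_*\Lambda/8$. So with probability at least $1/2$, ARL offers the safe price to at least $n_*\Lambda/8$ customers. Its regret is at least $Kn_*\Lambda/96$. ∎
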